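\documentclass{scrartcl}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}{Definition}

\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\proj}{\mathcal{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\prof}{\boldsymbol{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\prob}{\mathbb{P}}

\title{Young's Theorem for Committees: Maximum Likelihood Estimators in Unit-Cost Participatory Budgeting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rules for participatory budgeting have so far been tested one at a time for whether they are maximum likelihood estimators. We settle this question for all neutral rules, assuming unit costs, exhaustive outcomes and ground truths, and noise under which every ballot has positive probability. Such a rule is a maximum likelihood estimator if and only if it satisfies anonymity, reinforcement and continuity, and this holds if and only if it is a scoring rule. The result extends Young's characterisation of scoring rules from single winners to committees of any fixed size. It applies to any finite ballot format and needs no efficiency or non-imposition axiom. We also show that it fails for arbitrary costs.
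\end{abstract}

\section{Introduction}

In participatory budgeting (PB), voters decide which of several costly projects to fund. A rule for this task can be defended by pointing to the axioms it satisfies. It can also be defended epistemically, by showing that it is the \emph{maximum likelihood estimator} (MLE) of an objectively best allocation under some model of how voters err.

\citet{RE23} examined the second defence for indivisible projects. Their main tool, due to \citet{CS05}, is that an MLE satisfies a form of \emph{reinforcement}: when two electorates reach the same decision, so does their union. The greedy rule, Sequential Phragm\'en and the Method of Equal Shares all fail this test. For rules that pass it, Rey and Endriss look for noise models case by case. In one setting, unit costs with an exhaustive ground truth, they find one for every exhaustive rule they consider that passes. We ask whether there is a general reason for this. Does reinforcement force a rule to be an MLE?

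When a single project is to be chosen, the answer is classical. By theorems of \citet{Young75} and \citet{Myerson95}, every anonymous, neutral and continuous rule satisfying reinforcement maximises a sum of scores, and these scores can be read as log-likelihoods. When $k$ projects are to be chosen, we need the same theorem for committees. Whether Young's theorem extends to committees was asked by \citet{EFSS17}, and to our knowledge it has been answered only under additional hypotheses.

\paragraph{Contribution.}
Fix a unit-cost instance in which exactly $k$ of $m$ projects are funded, and any finite ballot format. Theorem~\ref{thm:main} shows that a neutral rule satisfies anonymity, reinforcement and continuity if and only if it is a scoring rule, and if and only if it is the MLE of a noise model with positive probabilities. The rule determines its neutral score up to rescaling and adding a constant for each ballot.

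If $m\neq 2k$, continuity matters only for ties. Every anonymous and neutral rule satisfying reinforcement then agrees with an MLE on all profiles outside finitely many hyperplanes (Theorem~\ref{thm:ties}).

For arbitrary costs the characterisation fails. It cannot be repaired by adding axioms that constrain a bounded number of profiles at a time, with a bound independent of the instance (Proposition~\ref{prop:costs}).

The proof is geometric. Reinforcement divides the space of profiles into convex cones, and we must show that the normals of the walls between them are differences of score vectors. We prove this for one wall, and then use symmetry to pass from each wall to the walls that meet it.

\paragraph{Related work.}
\citet{Pivato13} generalises Myerson's theorem to symmetry groups that act doubly transitively on the outcomes. This excludes committees when $2\le k\le m-2$, since renaming projects preserves the size of the overlap of two committees.

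Characterisations of scoring rules are known for procedures that output a \emph{ranking of all committees}. They are due to \citet{SFS19} for ranked ballots and to \citet{LS21a} for approval ballots. Such a procedure compares any two committees transitively at every profile, whereas a PB rule reports only the winners.

The closest work concerns approval-based rules that report only winners. \citet{LS21b} work with a non-imposition property, by which any two committees are the only winners of some profile. Approval voting itself does not have this property. \citet{DL24} characterise two subclasses of scoring rules, Thiele rules and ballot size weighted approval rules, using weak efficiency and one further axiom for each.

On the epistemic side, \citet{CRX09} show that neutral MLEs and neutral scoring rules coincide when outcomes are rankings. They conjecture that reinforcement and continuity characterise these rules. We prove the analogous statement for committees. \citet{CKKK22} and \citet{HIEX26} study a different question, namely how well given rules recover the truth in large electorates.

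We take the passage from rules to cones from \citet{Young75}. Studying faces of codimension two is a standard way to decide whether a subdivision comes from a convex function \citep[see, e.g.,][]{Aurenhammer87}.

\section{Preliminaries}

This section fixes the model and records the easy implications between the notions we compare.

\subsection{Participatory Budgeting}

An \emph{instance} consists of a set $\proj$ of $m$ projects, a positive cost for each project, and a budget. A set of projects is \emph{feasible} if its cost is within the budget, and \emph{exhaustive} if it is a maximal feasible set. We work with one instance at a time and write $\X$ for its set of exhaustive allocations. Until Section~\ref{sec:costs} all projects have the same cost, so that $\X$ consists of all subsets of some size $k$. We call these \emph{committees} and assume $1\le k\le m-1$.

Let $G$ be the group of permutations of $\proj$. Ballots come from a finite nonempty set $\B$ on which $G$ acts. Examples are approval ballots, approval ballots of bounded size, rankings, and grades from a finite scale. A \emph{profile} $\prof$ is a nonempty finite sequence of ballots. We write $\prof\oplus\prof'$ for concatenation and $t\prof$ for $t$ copies of $\prof$. A \emph{rule} $F$ maps each profile to a nonempty subset of $\X$. It is \emph{trivial} if it always returns $\X$.

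\begin{definition}[Axioms]
A rule $F$ satisfies
\begin{itemize}
\item \emph{anonymity} if $F(\prof)$ does not depend on the order of the ballots;
\item \emph{neutrality} if $F(g\prof)=gF(\prof)$ for all $g\in G$;
\item \emph{reinforcement} if $F(\prof\oplus\prof')=F(\prof)\cap F(\prof')$ whenever this intersection is nonempty;
\item \emph{continuity} if for all $\prof,\prof'$ there is an integer $t\ge1$ with $F(t\prof\oplus\prof')\subseteq F(\prof)$.
\end{itemize}
\end{definition}

\noindent
The \emph{weak reinforcement} of \citet{RE23} makes the third requirement only when $F(\prof)=F(\prof')$.

\subsection{The Truth-Tracking Perspective}

A \emph{noise model} gives a distribution $\prob(\cdot\mid\pi)$ on $\B$ for each possible ground truth $\pi\in\X$. It is \emph{positive} if all its probabilities are positive. A \emph{score} is a function $s:\B\times\X\to\R$. A score or a noise model is \emph{neutral} if it takes the same value at $(A,\pi)$ and at $(gA,g\pi)$ for every $g\in G$.

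\begin{definition}[Maximum likelihood estimators and scoring rules]
The MLE of a noise model and the \emph{scoring rule} $F_s$ of a score $s$ map a profile $\prof$ to
\[
\argmax_{\pi\in\X}\prod_{A\in\prof}\prob(A\mid\pi)
\qquad\text{and}\qquad
\argmax_{\pi\in\X}\sum_{A\in\prof}s(A,\pi),
\]
respectively.
\end{definition}

\noindent
The following observations are standard \citep{CS05,CRX09}.

\begin{lemma}\label{lem:easy}
The MLE of a positive noise model is a scoring rule, and every scoring rule satisfies anonymity, reinforcement and continuity. On a unit-cost instance, if $s$ is neutral, then $F_s$ is the MLE of a positive neutral noise model.
\end{lemma}

\begin{proof}
For the first claim, take logarithms. Total scores ignore the order of ballots and add up under concatenation, which gives anonymity and reinforcement. A committee that loses at $\prof$ has a deficit at $t\prof$ that grows linearly in $t$, which gives continuity. Finally, if $s$ is neutral, then $Z=\sum_{A\in\B}e^{s(A,\pi)}$ does not depend on $\pi$, because $G$ is transitive on $\X$. So we can take $\prob(A\mid\pi)=e^{s(A,\pi)}/Z$.
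\end{proof}

\section{The Geometry of Reinforcement}

Throughout this section, $F$ satisfies anonymity, neutrality and reinforcement. We associate a convex cone with each committee and determine how these cones meet.

\subsection{Symmetries of Pairs of Committees}

Write $\bar\pi=\proj\setminus\pi$, which is a committee only when $m=2k$. Let $G_\pi$ be the stabiliser of $\pi$. If $\pi'\notin\{\pi,\bar\pi\}$, the transpositions in $G_\pi$ and $G_{\pi'}$ connect all projects, so these two groups generate $G$.

A pair $(\pi,\pi')$ of distinct committees divides $\proj$ into four \emph{blocks}:
\[
K=\pi\cap\pi',\qquad S=\pi\setminus\pi',\qquad T=\pi'\setminus\pi,\qquad O=\proj\setminus(\pi\cup\pi').
\]
Its \emph{distance} is $|S|=|T|$. A \emph{swap} is a product of disjoint transpositions matching $S$ with $T$, and so exchanges $\pi$ and $\pi'$. A vector in a real representation of $G$ is \emph{odd} for $(\pi,\pi')$ if it is fixed by all permutations that preserve each block and is negated by swaps.

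A nonzero vector is rarely odd for two pairs that share a committee.

\begin{lemma}\label{lem:odd}
Let $\pi_0,\pi_1,\pi_2$ be distinct committees, and let $\delta\neq0$ be odd for both $(\pi_0,\pi_1)$ and $(\pi_0,\pi_2)$. Then $\pi_2=\bar\pi_1$, or some element of $G$ permutes the three committees cyclically.
\end{lemma}

\begin{proof}
Write $a\sim b$ if $a=b$ or the transposition $(a\,b)$ fixes $\delta$. This is an equivalence relation on $\proj$, and it is preserved by every $g$ with $g\delta=\pm\delta$. Each of the blocks $K,S,T,O$ of $(\pi_0,\pi_1)$ lies within one class.

The blocks $S$ and $T$ lie in different classes, since otherwise a swap would fix $\delta$. If a project in $K\cup O$ were equivalent to the members of one of them, applying a swap would make it equivalent to the members of the other. Hence $S$ and $T$ are entire classes. For the same reason, so are $S'=\pi_0\setminus\pi_2$ and $T'=\pi_2\setminus\pi_0$.

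Since $S'\subseteq K\cup S$ and $T'\subseteq T\cup O$, we get $S'\in\{S,K\}$ and $T'\in\{T,O\}$. The case $(S',T')=(S,T)$ would give $\pi_2=\pi_1$. The case $(K,O)$ gives $\pi_2=\bar\pi_1$. In the case $(S,O)$, the committees are $K\cup S$, $K\cup T$ and $K\cup O$, with $|S|=|T|=|O|$. In the case $(K,T)$, they are $K\cup S$, $K\cup T$ and $S\cup T$, with $|K|=|S|=|T|$. In both of these last cases, we cycle the three blocks of equal size.
\end{proof}

\subsection{From Rules to Cones}

By anonymity, a profile is a nonzero vector of nonnegative integers in $E=\R^{\B}$. Let $\mathbf 1$ contain each ballot once. Neutrality gives $F(\mathbf 1)=\X$, so reinforcement gives $F(tx+t'\mathbf 1)=F(x)$ for all integers $t\ge1$ and $t'\ge0$. This equation extends $F$ uniquely to all rational $x\in E$. The extension inherits neutrality and reinforcement, and also continuity if $F$ has it.

Let $R_\pi$ be the set of rational $x$ with $\pi\in F(x)$, and let $C_\pi$ be its closure. Note that $gC_\pi=C_{g\pi}$.

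\begin{lemma}\label{lem:cones}
The sets $C_\pi$ are full-dimensional polyhedral cones that cover $E$. If the interiors of $C_\pi$ and $C_{\pi'}$ meet, then $R_\pi=R_{\pi'}$. If $F$ is continuous, then $R_\pi$ contains every rational point of $C_\pi$.
\end{lemma}

\begin{proof}
The set $R_\pi$ is closed under sums and positive rational multiples, so $C_\pi$ is a convex cone. These finitely many cones cover $E$. Hence one of them has nonempty interior, and by symmetry all do. A rational interior point of $C_\pi$ lies in a simplex with vertices in $R_\pi$ and has rational barycentric coordinates, so it belongs to $R_\pi$.

Suppose that a rational point $z$ is interior to both $C_\pi$ and $C_{\pi'}$, and let $x\in R_\pi$. For small rational $\varepsilon>0$ we have $z-\varepsilon x\in R_\pi$. Thus $\pi'\in F(z)=F(z-\varepsilon x)\cap F(x)$. This shows $R_\pi\subseteq R_{\pi'}$, and the converse is symmetric.

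Distinct cones can therefore be separated by hyperplanes. Intersect the half-spaces separating $C_\pi$ from each other cone. The result contains $C_\pi$, and its interior meets no other cone. It thus equals $C_\pi$, which is therefore polyhedral.

Finally, let $x\in C_\pi$ be rational and let $z$ be a rational interior point of $C_\pi$. Then $\pi\in F(tx+z)$ for all integers $t\ge1$, so continuity gives $\pi\in F(x)$.
\end{proof}

\noindent
If $C_\pi=C_{\pi'}$ for some $\pi'\notin\{\pi,\bar\pi\}$, this cone is invariant under $G$, and so $F$ is trivial. For a nontrivial rule, only complementary committees can thus have the same cone.

If $C_\pi\cap C_{\pi'}$ has codimension one, we call it a \emph{wall} and say that the two cones, or the two committees, are \emph{adjacent}. We write $n_{\pi\pi'}$ for the unit normal of the wall that points towards $C_\pi$. It is odd for $(\pi,\pi')$. For indexed committees $\pi_i$ we use the abbreviations $C_i$ and $n_{ij}$.

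Reinforcement only speaks about rational points, while walls may have irrational normals. The next lemma therefore needs some care.

\begin{lemma}\label{lem:fan}
Suppose that $F$ is continuous or that $m\neq2k$. Then the intersection of any two of the cones is a face of both, and any two cones are joined by a chain of adjacent cones.
\end{lemma}

\begin{proof}
We first show that two walls $C_0\cap C_1$ and $C_0\cap C_2$ with $C_1\neq C_2$ cannot span the same hyperplane. Suppose they do, so that $n_{01}=n_{02}$.

If $m\neq2k$, Lemma~\ref{lem:odd} provides a permutation that cycles the three committees. Applying it gives $n_{12}=n_{10}$ and $n_{20}=n_{21}$. Then $n_{01}=n_{02}=n_{12}=n_{10}=-n_{01}$, a contradiction.

Now let $F$ be continuous. The relative interior of a wall is convex and invariant under a swap of its two committees, so it contains a fixed point of that swap. The fixed points of the swap form a rational subspace of the hyperplane spanned by the wall. Hence every wall has a rational point in its relative interior. Choose such points $x$ for $C_0\cap C_1$ and $y$ for $C_0\cap C_2$. For small rational $\varepsilon>0$ we have $y-\varepsilon x\in C_0$. Lemma~\ref{lem:cones} and reinforcement give
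\[
\pi_2\in F(y)=F(y-\varepsilon x)\cap F(x),
\]
so $x\in C_2$. But $C_0\cup C_1$ contains a neighbourhood of $x$. The interior of $C_2$ then meets that of $C_0$ or $C_1$, a contradiction.

Every facet of a cone is covered by walls, and so is a single wall. Hence every wall is a facet of both its cones. We deduce the statement about faces as follows \citep[cf.][]{GR89}. Let $z\in C_\pi\cap C_{\pi'}$, and take a ball around $z$ that meets only cones containing $z$. A generic segment in this ball from the interior of $C_\pi$ to that of $C_{\pi'}$ avoids all pairwise intersections of codimension at least two. It yields a chain of adjacent cones, all containing $z$. Consecutive cones share a facet containing $z$, so the smallest face containing $z$ is the same for all of them. Choosing $z$ in the relative interior of $C_\pi\cap C_{\pi'}$ finishes the proof.
\end{proof}

\section{Constructing the Scores}

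In this section, $F$ is a nontrivial rule to which Lemma~\ref{lem:fan} applies. We show that its cones are those of a neutral score. Relabelling each cone by the complement of its committee if necessary, we assume $k\le m/2$.

We use the standard decomposition of the space of functions on $k$-element sets \citep{James78,Filmus16}.

\begin{fact}\label{fact:rep}
For $k\le m/2$, we have $\R^{\X}=V_0\oplus\dots\oplus V_k$, where the $V_j$ are pairwise non-isomorphic irreducible representations of $G$ and $V_0$ consists of the constants. For any disjoint pairs of projects $(a_1,b_1),\dots,(a_j,b_j)$, the space $V_j$ contains the function
\begin{equation}\label{eq:test}
\tau(Y)=\prod_{l=1}^{j}\bigl(|Y\cap\{a_l\}|-|Y\cap\{b_l\}|\bigr).
\end{equation}
The space of functions on $(k-1)$-element sets is isomorphic to $V_0\oplus\dots\oplus V_{k-1}$.
\end{fact}

\noindent
By Lemma~\ref{lem:fan}, all cones have the same smallest face, a subspace $L$. For one committee $\pi$, choose a linear functional $\varphi_\pi$ that vanishes on $L$ and is positive on $C_\pi\setminus L$. Average it over $G_\pi$ and transport it to the other committees. The linear map
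\[
\iota:E\to\R^{\X},\qquad \iota(x)=(\varphi_\pi(x))_{\pi\in\X},
\]
commutes with $G$. Its kernel is $L$, because the cones cover $E$.

For the rest of the section we replace $E$ by $V=\iota(E)$ and the cones by their images, and we take normals in $V$ using the standard inner product of $\R^{\X}$. The cones are now \emph{pointed}, meaning that they contain no line. A vector fixed by $G$ lies in every cone, as does its negative, so it is zero. Hence
\[
V=\bigoplus_{j\in J}V_j\qquad\text{for some nonempty }J\subseteq\{1,\dots,k\}.
\]

\begin{definition}[Potentials]
A \emph{potential} is a family $(u_\pi)_{\pi\in\X}$ of vectors in $V$ such that $gu_\pi=u_{g\pi}$ for all $g\in G$, and $u_\pi=u_{\pi'}$ whenever $C_\pi=C_{\pi'}$. It \emph{fits} the wall $C_\pi\cap C_{\pi'}$ if $u_\pi-u_{\pi'}$ is a positive multiple of $n_{\pi\pi'}$.
\end{definition}

\noindent
We want a potential that fits all walls. If it fits one wall, it also fits the images of that wall under $G$. Walls of the form $C_\pi\cap C_{\bar\pi}$ need separate treatment, and we call them \emph{complementary}.

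\subsection{From One Wall to the Next}

If $\Phi$ is a face, the cones containing $\Phi$ project to pointed cones in $\Phi^\perp$ that cover this space, meet in common faces, and have the same adjacencies. A \emph{ridge} is a face of codimension two. Around a ridge we thus see a plane divided into at least three sectors, each of angle less than $180^\circ$. We treat four or more sectors first.

\begin{lemma}\label{lem:polygon}
If at least four cones contain a ridge, then any two consecutive walls around it are images of each other under $G$.
\end{lemma}

\begin{proof}
Let $C_0,C_1,C_2$ be consecutive cones. The sectors of $C_0$ and $C_2$ meet only in the origin, so the ridge equals $C_0\cap C_2$. Every permutation that fixes or exchanges $\pi_0$ and $\pi_2$ therefore preserves the ridge and acts on the cycle of cones around it. We are done if some permutation exchanges $\pi_0$ and $\pi_2$ and fixes $C_1$. Suppose that none does.

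Let $\sigma$ be a swap of $(\pi_0,\pi_2)$. Then $C_3=\sigma C_1$ is a second common neighbour of $C_0$ and $C_2$, so the cycle has length four. The involution $\sigma$ maps each sector to the opposite one. It thus fixes no nonzero vector of the plane, and acts on the plane as $-\mathrm{id}$.

A transposition within a block of $(\pi_0,\pi_2)$ must fix $C_1$, for otherwise its product with $\sigma$ would. It then fixes $\pi_1$, since a transposition can send a committee to its complement only when $m=2$. So $\pi_1$ is a union of blocks. Since $\sigma$ moves $\pi_1$, it contains exactly one of $S$ and $T$. It has size $k$ and differs from $K\cup S$ and $K\cup T$, so it is $O\cup S$ or $O\cup T$, with $|O|=|K|>0$.

Exchanging the names of $\pi_0$ and $\pi_2$ if necessary, we have $\pi_1=\bar\pi_0$ and $\sigma\pi_1=\bar\pi_2$. Then $n_{01}$ is fixed by $G_{\pi_0}$, and $-n_{01}=\sigma n_{01}$ is fixed by $G_{\pi_2}$. Since $K\neq\emptyset$, these groups generate $G$. But $G$ fixes no nonzero vector of $V$, a contradiction.
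\end{proof}

\noindent
With three sectors the walls need not be images of each other, but their normals are linearly dependent.

\begin{lemma}\label{lem:triangle}
Suppose that exactly three cones $C_0,C_1,C_2$ contain a ridge. If a potential fits $C_1\cap C_2$ and this wall is not complementary, then it fits all three walls.
\end{lemma}

\begin{proof}
The three rays between the sectors satisfy a linear relation with positive coefficients. Rotating them by a right angle, we see that $n_{01},n_{12},n_{20}$ do too. Hence $u_{\pi_1}-u_{\pi_2}=\alpha n_{10}+\beta n_{02}$ for some $\alpha,\beta>0$. Put
\[
\delta=\alpha n_{10}-(u_{\pi_1}-u_{\pi_0})=(u_{\pi_0}-u_{\pi_2})-\beta n_{02}.
\]
If $\delta=0$, we are done. Otherwise, the two expressions show that $\delta$ is odd for both $(\pi_0,\pi_1)$ and $(\pi_0,\pi_2)$. As $\pi_2\neq\bar\pi_1$, Lemma~\ref{lem:odd} shows that the three walls are images of each other, and again the potential fits them all.
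\end{proof}

\subsection{The First Wall}

It remains to find a wall to start from. This is easy when committees at distance one are adjacent, but we have made no assumption that guarantees it.

\begin{lemma}\label{lem:first}
If $m\ge3$, then some potential fits some wall that is not complementary.
\end{lemma}

\begin{proof}
It suffices to find a non-complementary wall $C_\pi\cap C_{\pi'}$ and a family of vectors in $V$ with $gu_Y=u_{gY}$ for all $Y\in\X$ and $u_\pi-u_{\pi'}=n_{\pi\pi'}$. Indeed, suppose that complementary committees have equal cones. A permutation exchanging $S$ with $T$ and $K$ with $O$ then fixes $n_{\pi\pi'}$, so $u_{\bar\pi}-u_{\bar\pi'}=n_{\pi\pi'}$ as well. We can therefore replace $u_Y$ by $(u_Y+u_{\bar Y})/2$.

The normal $n_{\pi\pi'}$ is a function on $\X$. Because it is odd, it has the form
\[
n_{\pi\pi'}(Y)=f(|Y\cap K|,|Y\cap S|,|Y\cap T|),\qquad f(x,\alpha,\beta)=-f(x,\beta,\alpha).
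\]
It is enough to find a function $h$ such that
\begin{equation}\label{eq:h}
f(x,\alpha,\beta)=h(x+\alpha)-h(x+\beta)
\end{equation}
for all triples that occur. We then let $u_\pi$ be the orthogonal projection onto $V$ of the function $Y\mapsto h(|Y\cap\pi|)$.

For a wall at distance one, \eqref{eq:h} is solved by setting $h(x+1)-h(x)=f(x,1,0)$. For $k=2$ and distance two, it is solved by $h(\alpha)=f(0,\alpha,0)$. There are at least three cones, so Lemma~\ref{lem:fan} provides a non-complementary wall. This settles $k\le2$, and we now assume $k\ge3$.

Call $W(x)=\{\pi\in\X: x\in C_\pi\}$ the \emph{winning set} of $x\in V$. By Lemma~\ref{lem:fan}, $W(x+y)=W(x)\cap W(y)$ whenever this intersection is nonempty. So nonempty intersections of winning sets are winning sets. We need two further observations.

\medskip\noindent
\emph{(A) If $j\in J$ and $\tau$ is as in \eqref{eq:test}, then $\{Y:\tau(Y)=1\}$ is a winning set.}

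If $\tau(Y)=0$, some transposition $(a_l\,b_l)$ fixes $Y$ and negates $\tau$. Since $C_Y$ is pointed, $Y\notin W(\tau)$. The permutations fixing $\tau$ act transitively on each of the sets $\{\tau=1\}$ and $\{\tau=-1\}$. The transposition $(a_1\,b_1)$ exchanges these sets and negates $\tau$, so by pointedness $W(\tau)$ cannot contain both. Thus one of them is $W(\tau)$ and the other is $W(-\tau)$.

\medskip\noindent
\emph{(B) Let $\pi'\notin\{\pi,\bar\pi\}$. Suppose that a winning set containing $\pi$ and $\pi'$ has at most three members or is contained in $\{\pi,\pi',\bar\pi,\bar\pi'\}$. Then $\pi$ and $\pi'$ are adjacent.}

Suppose that $\Phi=C_\pi\cap C_{\pi'}$ has codimension $e\ge2$. Every cone containing $\Phi$ belongs to a member of the winning set. At least $e$ facets of $C_\pi$ contain $\Phi$. They are shared with $e$ different cones, none of which is $C_{\pi'}$. So $e=2$, there are exactly four cones around $\Phi$, and the neighbours of $C_\pi$ are $C_{\bar\pi}$ and $C_{\bar\pi'}$. One of these two walls is complementary and the other is not, contradicting Lemma~\ref{lem:polygon}.

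\medskip\noindent
\emph{Case 1: some $j\in J$ is less than $k$.}
Take $\pi,\pi'$ at distance one, so that $|O|\ge|K|=k-1\ge j$. Intersect the sets from (A) over all choices of $j$ disjoint pairs from $K\times O$. The result is a winning set containing $\pi$ and $\pi'$. Each of its members $Y$ contains exactly one project of every pair in $K\times O$, so $Y\cap(K\cup O)$ is $K$ or $O$. In the first case, $Y\in\{\pi,\pi'\}$. In the second, either $m=2k+1$ and $Y=O$, or $m=2k$ and $Y\in\{\bar\pi,\bar\pi'\}$. By (B) there is a wall at distance one, and we are done.

\medskip
In the remaining cases $J=\{k\}$. Take $\pi,\pi'$ at distance two. They are not complementary, since $k\ge3$. Intersect the sets from (A) over all choices of two disjoint pairs from $S\times T$ and $k-2$ disjoint pairs from $K\times O$. The result contains $\pi$ and $\pi'$. Each member meets $S\cup T$ in $S$ or $T$, and meets $K\cup O$ in $K$ or $O$. By (B), any two committees at distance two are adjacent.

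\medskip\noindent
\emph{Case 2: $J=\{k\}$ and $m=2k$.}
We count the dimension of the space of vectors in $V_k$ that are odd for $(\pi,\pi')$. Here $|K|=|O|=k-2$. Let $\nu(t)$ be the number of ways to write $t$ as an ordered sum of two integers from $\{0,\dots,k-2\}$. An odd function on $t$-element sets is freely determined by its values on the triples with $(\alpha,\beta)\in\{(1,0),(2,0),(2,1)\}$. There are $\nu(t-1)+\nu(t-2)+\nu(t-3)$ such triples. By Fact~\ref{fact:rep}, the dimension we want is the difference between the counts for $t=k$ and $t=k-1$:
\[
\nu(k-1)-\nu(k-4)=(k-2)-(k-3)=1.
\]
Averaging gives an interior point $z_\pi$ of $C_\pi$ that is fixed by $G_\pi$. Put $z_{g\pi}=gz_\pi$. The vector $z_\pi-z_{\pi'}$ is odd and nonzero, so $n_{\pi\pi'}$ is a multiple of it. The corresponding multiple of the family $z$ is as required.

\medskip\noindent
\emph{Case 3: $J=\{k\}$ and $m>2k$.}
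Partition $\proj$ into six projects $a_1,a_2,a_3,b_1,b_2,b_3$, a set $K_0$ of size $k-3$, and a set $O_0$ of size at least $k-2$. Let
\begin{align*}
\pi_1&=K_0\cup\{a_1,a_2,a_3\},&\pi_2&=K_0\cup\{b_1,b_2,a_3\},\\
\pi_3&=K_0\cup\{b_1,a_2,b_3\},&\pi_4&=K_0\cup\{a_1,b_2,b_3\}.
\end{align*}
These four committees form a winning set. To see this, apply (A) to the three pairs $(a_l,b_l)$ together with all choices of $k-3$ disjoint pairs from $K_0\times O_0$.

They are pairwise at distance two, hence pairwise adjacent. Their common face therefore has codimension greater than two. Exactly three facets of $C_1$ contain this face, so its codimension is three and $C_1$ projects to a simplicial cone. The walls $C_1\cap C_2$ and $C_1\cap C_3$ thus meet in a ridge. As $C_2$ and $C_3$ are adjacent, exactly three cones surround it.

It follows that $n_{12},n_{23},n_{31}$ satisfy a linear relation with positive coefficients, unique up to scale. The permutation $(a_1\,b_2\,b_3)(b_1\,a_2\,a_3)$ cycles these normals, so
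\[
n_{12}+n_{23}+n_{31}=0.
\]
All three normals are described by the same function $f$. Let $0\le x\le k-3$. We evaluate the relation at committees consisting of $x$ projects from $K_0$, either $\{a_1,a_3,b_3\}$ or $\{a_1,a_2\}$, and the required number of projects from $O_0$. This gives, respectively,
\[
f(x,2,1)=f(x+1,1,0),\qquad f(x,2,0)=f(x,1,0)+f(x+1,1,0).
\]
Define $h$ by $h(0)=0$, by $h(x+1)-h(x)=f(x,1,0)$ for $0\le x\le k-2$, and by $h(k)-h(k-2)=f(k-2,2,0)$. Since the triple $(x,2,1)$ occurs only for $x\le k-3$, equation~\eqref{eq:h} holds for all triples that occur.
\end{proof}

\noindent
We can now put the three lemmas together.

\begin{proposition}\label{prop:potential}
There is a potential such that, for every committee $\pi$,
\[
C_\pi=\{x\in V:\langle u_\pi,x\rangle\ge\langle u_{\pi'},x\rangle\text{ for all }\pi'\in\X\}.
\]
\end{proposition}

\begin{proof}
We first find a potential that fits all walls. If $m=2$, there is one wall and we take $u_\pi=n_{\pi\bar\pi}$. Otherwise $\dim V\ge2$, and Lemma~\ref{lem:first} gives a potential that fits a non-complementary facet of some cone $C$.

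Form the graph on the facets of $C$ in which two facets are joined when they meet in a ridge. By Lemmas~\ref{lem:polygon} and~\ref{lem:triangle}, if the potential fits a non-complementary facet, it fits all neighbours of that facet. At most one facet of $C$ is complementary. If $\dim V=2$, the graph is a single edge. If $\dim V\ge3$, it is the graph of a polytope of dimension at least two, namely a cross-section of the dual cone. Such a graph is connected and remains so when any one vertex is deleted \citep{Balinski61}. Hence the potential fits all facets of $C$, and by symmetry all walls.

Let $N_\pi$ be the right-hand side in the statement. Its defining inequalities include all facet inequalities of $C_\pi$, so $N_\pi\subseteq C_\pi$. Conversely, an interior point of $C_\pi$ lies in some $N_{\pi'}\subseteq C_{\pi'}$. Then $C_{\pi'}=C_\pi$, and so $N_{\pi'}=N_\pi$. Taking closures gives $C_\pi\subseteq N_\pi$.
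\end{proof}

\section{Maximum Likelihood Estimators for Unit Costs}

We now return to rules and state the characterisation. Recall that outcomes and ground truths range over the committees of size $k$.

\begin{theorem}\label{thm:main}
Let $F$ be a neutral rule on a unit-cost instance, with any finite set of ballots. The following are equivalent.
\begin{enumerate}
\item $F$ satisfies anonymity, reinforcement and continuity.
\item $F=F_s$ for a neutral score $s$.
\item $F$ is the MLE of a positive noise model.
\end{enumerate}
The noise model can be chosen neutral. Any two neutral scores $s,s'$ for $F$ satisfy $s'(A,\pi)=\lambda s(A,\pi)+\mu(A)$ for some $\lambda>0$ and $\mu:\B\to\R$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:easy}, the second statement implies the third, with a neutral noise model, and the third implies the first. Assume the first. If $F$ is trivial, take $s=0$. Otherwise take the potential from Proposition~\ref{prop:potential} and set $s(A,\pi)=\langle u_\pi,\iota(A)\rangle$, viewing the ballot $A$ as a unit vector in $E$. This score is neutral. A committee has maximal score at a profile exactly when the profile lies in its cone. By Lemma~\ref{lem:cones}, this happens exactly when $F$ selects it.

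For uniqueness, let $\ell_\pi$ and $\ell'_\pi$ be the linear functionals on $E$ that give the total scores under $s$ and $s'$. The region where $\ell_\pi$ is maximal is a polyhedral cone. It has nonempty interior by symmetry, and its rational points form $R_\pi$, so it equals $C_\pi$. The same holds for $\ell'_\pi$. Committees with equal cones therefore have equal functionals, which settles the case of a trivial rule.

Otherwise, on each wall we have $\ell'_\pi-\ell'_{\pi'}=\lambda(\ell_\pi-\ell_{\pi'})$ for some $\lambda>0$, and $\lambda$ is the same on all images of that wall. It is also the same on two consecutive walls around a ridge. With four or more cones, this follows from Lemma~\ref{lem:polygon}. With three, it follows because the linear relation among the normals is unique up to scale. So $\lambda$ is the same on all facets of a cone, and hence on all walls. By the connectivity in Lemma~\ref{lem:fan}, $\ell'_\pi-\lambda\ell_\pi$ does not depend on $\pi$.
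\end{proof}

\noindent
In epistemic terms, two positive neutral noise models with the same MLE are related by $\prob'(A\mid\pi)=e^{\mu(A)}\,\prob(A\mid\pi)^\lambda$. Choosing a rule thus fixes all likelihood ratios up to a common exponent.

For the two usual ballot formats, a neutral score has a familiar shape.

\begin{corollary}\label{cor:formats}
A rule selecting committees of size $k$ from approval ballots satisfies anonymity, neutrality, reinforcement and continuity if and only if it maximises $\sum_{A\in\prof}h(|A\cap\pi|,|A|)$ for some real function $h$. For ranked ballots, these axioms hold if and only if the rule maximises $\sum_{A\in\prof}h(\mathrm{pos}_A(\pi))$ for some real function $h$, where $\mathrm{pos}_A(\pi)$ is the set of positions of the members of $\pi$ in $A$.
\end{corollary}

\begin{proof}
In each case, the argument of $h$ identifies the orbit of $(A,\pi)$ under $G$.
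\end{proof}

\noindent
As in Young's theorem, the axioms do not force $h$ to be monotone.

We used continuity only to handle the boundaries of the cones. Unless exactly half of the projects are funded, dropping it affects nothing but ties.

\begin{theorem}\label{thm:ties}
Consider a unit-cost instance with $m\neq2k$, and any finite set of ballots. Let $F$ be a nontrivial rule satisfying anonymity, neutrality and reinforcement. Then there is a positive neutral noise model whose MLE $F'$ satisfies $F(\prof)\subseteq F'(\prof)$ for all profiles. Outside finitely many hyperplanes in $\R^{\B}$, the two rules return the same single committee.
\end{theorem}

\begin{proof}
Define $s$ from Proposition~\ref{prop:potential} as before, and let $F'=F_s$. This is an MLE by Lemma~\ref{lem:easy}, and the inclusion follows from $R_\pi\subseteq C_\pi$. Since $m\neq2k$, distinct committees have distinct cones and hence distinct total-score functionals. So $F'$ has ties only on the hyperplanes where two of these functionals agree.
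\end{proof}

\noindent
The restriction $m\neq2k$ is needed. Let $m=2k\ge4$, use approval ballots, and let $x_\pi$ count the ballots equal to $\pi$. Consider the rule that maximises $x_\pi+x_{\bar\pi}$ and, subject to this, maximises $x_\pi$. It satisfies anonymity, neutrality and reinforcement. For $\pi'\notin\{\pi,\bar\pi\}$, a single facet of $C_\pi$ is shared with both $C_{\pi'}$ and $C_{\bar\pi'}$. These cones are therefore not those of a scoring rule.

We also cannot replace reinforcement by weak reinforcement in Theorem~\ref{thm:main}. For $m=3$ and $k=1$, consider the rule that returns every project with at least the average number of approvals. It is anonymous, neutral and continuous, and it satisfies weak reinforcement. With approval counts $(1,0,0)$ it selects the first project, and with $(3,4,0)$ the first two. It also selects the first two with $(4,4,0)$, which violates reinforcement.

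\section{Arbitrary Costs}\label{sec:costs}

When costs differ, it is natural to require neutrality only for permutations that preserve costs. We show that this leaves too little symmetry. In our example the costs are pairwise distinct, so neutrality is vacuous. The construction adapts the twisted polygons familiar from non-regular subdivisions \citep{DRS10}.

\begin{proposition}\label{prop:costs}
For every $r$ there is an instance with pairwise distinct costs, and a rule $F$ for approval ballots, such that:
\begin{enumerate}
\item $F$ satisfies anonymity, reinforcement and continuity;
\item on any $r$ profiles, $F$ agrees with the MLE of some positive noise model;
\item $F$ is not a scoring rule, and so is not the MLE of any positive noise model.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $N>\max(r,4)$. Take projects $p_0,\dots,p_N$, where $p_j$ costs $N+1+j$, and a budget of $2N+1$. The exhaustive allocations are the single projects.

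Let $v_1,\dots,v_N$ be equally spaced unit vectors in the plane, with the indices $1,\dots,N$ read cyclically. Put $e_j(y)=\langle v_j,y\rangle-1$, and choose $\rho$ with
\[
1/\cos(180^\circ/N)<\rho<1/\cos(360^\circ/N).
\]
If $|y|\le\rho$, then $e_j(y)\ge0$ for at most two indices $j$, and these are consecutive.

Assign to the ballot $\{p_j\}$, for $j\ge1$, the point $\rho v_j$. Assign to $\{p_j,p_{j+1}\}$ the point of length $\rho$ in direction $v_j+v_{j+1}$, and to every other ballot the origin. The convex hull of these points contains the polygon $\{y:e_j(y)\le0\text{ for all }j\}$ in its interior.

Given a profile, let $y$ be the average of its points. Choose $j$ such that $e_l(y)<0$ for all $l\notin\{j,j+1\}$. The rule $F$ gives $p_0,p_j,p_{j+1}$ the values $0$, $e_j(y)$ and $2e_{j+1}(y)$, and selects those of highest value. If several choices of $j$ are possible, then at most one $e_l(y)$ is nonnegative and the choice does not matter. The rule is anonymous. It is continuous because the same $j$ can be used throughout a neighbourhood of $y$.

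Consider fewer than $N$ profiles. For some $j$, none of them has both $e_j\ge0$ and $e_{j+1}\ge0$. Rotating the indices, assume $j=N$. On these profiles, $F$ agrees with the scoring rule in which a ballot with point $y$ gives $0$ to $p_0$ and $2^le_l(y)$ to $p_l$. Applied to three profiles, this proves reinforcement.

This scoring rule is an MLE. Shift its score $s$ so that $\max_\pi s(A,\pi)=0$ for each ballot $A$, and look for a noise model $\prob(A\mid\pi)=w_Ae^{ts(A,\pi)}$. Set $w_A=2^{-N-2}$ for all ballots that are not singletons. The $N+1$ normalisation conditions form a linear system in the remaining weights, with right-hand sides in $[1/2,1]$. Each singleton ballot elects only its own project, so the matrix of the system tends to the identity as $t\to\infty$. For large $t$ the solution is positive. This proves the second claim.

Finally, suppose that $F$ is a scoring rule. The average score $\ell_j$ of $p_j$ is an affine function on the simplex of ballot distributions. The affine map to $y$ sends the relative interior of this simplex openly onto the interior of the convex hull above. The regions of $p_0$ and $p_j$ meet along a relatively open part of $\{e_j=0\}$. Since rational distributions are dense, $\ell_j-\ell_0=\lambda_je_j$ for some $\lambda_j$, and the ballot $\{p_j\}$ shows that $\lambda_j>0$. Just outside a vertex of the polygon, the regions of $p_j$ and $p_{j+1}$ meet at points with $e_j=2e_{j+1}>0$. Hence $\lambda_{j+1}=2\lambda_j$ for all $j$. Going round the cycle gives $\lambda_1=2^N\lambda_1$, a contradiction.
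\end{proof}

\section{Conclusion}

For neutral rules with unit costs and exhaustive outcomes and ground truths, being the MLE of a positive noise model is equivalent to three classical axioms. Table~\ref{tab:summary} collects the results and their limits. Its fourth row is due to \citet{RE23}: maximising the approval score over all feasible allocations satisfies the axioms, but is not an MLE when every feasible allocation may be the ground truth.

\begin{table}[ht]
\centering
\small
\begin{tabular}{llll}
\toprule
Costs & Allocations & Axioms & Always an MLE? \\
\midrule
Unit & Exhaustive & Reinforcement, continuity & Yes \\
Unit, $m\neq2k$ & Exhaustive & Reinforcement & Yes, up to ties \\
Unit & Exhaustive & Weak reinforcement, continuity & No \\
Unit & All feasible & Reinforcement, continuity & No \\
Arbitrary & Exhaustive & Reinforcement, continuity & No \\
\bottomrule
\end{tabular}
\caption{Whether the listed axioms, together with anonymity and neutrality among projects of equal cost, force a rule to be the MLE of a positive noise model.}
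\label{tab:summary}
\end{table}

Several questions remain. Our counterexample uses pairwise distinct costs, and we do not know what happens when every cost is shared by many projects and every exhaustive allocation wins alone at some profile. We have not treated noise models with zero probabilities, which include those that Rey and Endriss give for the Nash rules. Finally, our proof relies on the many permutations that fix a pair of committees. Rankings have no such symmetries, so the argument does not settle the conjecture of \citet{CRX09}.

\end{document}
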